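# Estimation below the detection limit in an unknown background

Claude

*Autonomous unpublished manuscript*

## Abstract

Short signals that recur at unknown places in a long measurement can be estimated even when Gaussian noise hides every occurrence. We replace the Gaussian noise by an additive background that is independent of the signals, has light tails of level σ, and is otherwise unknown. The occurrences have length at most L, are separated by at least L + 1 zeros, and may all be different.

In any dimension, the law of a stationary measurement leaves at most O(1/SNR) candidates for the law of the clean field. It leaves exactly one if the background is a sum of independent infinitely divisible and linear fields. For bounded signals of fixed length and power, under a mixing condition, $\delta^{-O(\sigma^2)}$ samples yield a list of $O(\sigma^2)$ candidates, one of which is δ-accurate. If the moment generating function of the background has no zeros in a fixed polydisc, then $\sigma^{O(\log\sigma)}$ samples yield a single estimate of fixed accuracy. In one dimension both sample bounds are optimal up to the constant in the exponent, the first for $\delta\le\sigma^{-16}$. The estimators are not claimed to be computationally efficient.

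## 1 Introduction

A long measurement contains many occurrences of short signals, at unknown locations, on top of a background. When the background is strong, no occurrence can be located, even with a perfect template. Bendory, Boumal, Leeb and Singer [8] showed that a signal can still be estimated if the background is white Gaussian noise. The contribution of such noise to the first three autocorrelations has a known form and can be subtracted. At noise level σ, their method needs on the order of $\sigma^6$ samples.

In the motivating applications, the background consists of ice and contaminants, distant neurons, or radar clutter. It has unknown autocorrelations of every order, which may be far larger than those of the signals. The resulting bias does not decrease with the amount of data. Section 5 of [8] asks which backgrounds still permit estimation. We study that question in a strong form:

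*How much can be learned about the signals without a model of the background?*

Some ambiguity is inevitable, since the background may contain repeated signals of its own. We show that the ambiguity is finite and determine the cost of reducing the possibilities to a short list. Throughout, the occurrences are well separated, and the background is light-tailed and independent of them.

1. **Identifiability.** The law of a stationary measurement of level σ is compatible with at most $2+C\sigma^2/p$ clean fields of power at least p per pixel, where C is an absolute constant. This order is attained. If the background is a sum of independent Gaussian fields, Poisson clutter and linear fields, all unknown, the clean field is unique (Theorem 3.2 and Corollary 3.3).

2. **General backgrounds.** For bounded signals and under a mixing condition, $\delta^{-O(\sigma^2)}$ samples give a list of $O(\sigma^2)$ candidates, one of which is δ-accurate (Theorem 3.5). In one dimension, for $\delta\le\sigma^{-16}$, every such procedure needs $\delta^{-\Omega(\sigma^2)}$ samples (Theorem 4.1).

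3. **Zero-free backgrounds.** Suppose also that the moment generating function of the background has no zeros in a fixed polydisc. This includes infinitely divisible backgrounds. Then autocorrelations of order $O(\log\sigma)$, computed from $\sigma^{O(\log\sigma)}$ samples, give a single estimate of fixed accuracy (Theorem 3.6). In one dimension, $\sigma^{\Omega(\log\sigma)}$ samples are necessary for this class (Theorem 4.1).

In the last two results, the signal length, the power and the dimension are held fixed.

The method collects all autocorrelations in one generating function and uses its complex zeros. An independent background multiplies this function by an unknown factor, which can add zeros but cannot remove any. The spacing condition makes the zeros of the clean field rigid: an arbitrarily small piece of its zero set determines the field. It remains to count the pieces.

Section 2 gives the model, Section 3 the identifiability and estimation results, and Section 4 the lower bounds.

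## 2 Model and related literature

The measurement is an array on $\mathbb Z^d$,

$$y=u+b, \tag{2.1}$$

where u is the clean field and b is the background, independent of u. Call two pixels *partners*, written $i\sim j$, if $\|i-j\|_\infty\in\{L,L+1\}$. We say that u is *separated* if

$$u[i]\,u[j]=0\qquad\text{whenever } i\sim j. \tag{2.2}$$

This holds if each occurrence fits in a cube of side L and distinct occurrences are at distance at least L + 2. In one dimension it covers the model $u=\sum_{k\le K}x_k*s_k$ of [8], with L + 1 zeros between occurrences instead of L − 1. We place no bound on K. The occurrences may be drawn from a continuum, and their shapes and locations may be dependent. The value of L is fixed throughout.

A random variable X has *level σ* if

$$\mathbb E\,e^{\lambda|X|}\le 2e^{\sigma^2\lambda^2}\qquad(\lambda\ge0). \tag{2.3}$$

Let $W=\{0,\dots,w\}^d$ be a window with $w\ge2L$. The *generating function* of a random vector $U\in\mathbb R^W$ is

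$$F(\theta)=\mathbb E\exp\Big(\sum_{i\in W}\theta_iU_i\Big),\qquad\theta\in\mathbb C^W.$$

When U is a window of u, the derivatives of F at the origin are the autocorrelations of u. Writing Γ and Φ for the generating functions of the windows of b and y, we have

$$\Phi=F\,\Gamma. \tag{2.4}$$

The problem of [8] is now called multi-target detection [6, 7]. Later work relaxed the spacing [16] and studied the sample complexity [1, 4], with white Gaussian noise. Little et al. [19] prove recovery guarantees for stationary Gaussian noise whose covariance is given to the algorithm. Balanov, Bendory and Edidin [3] treat non-Gaussian noise of known law in latent-variable models with independent samples. Gaussian noise of unknown spectrum can be removed by passing to cumulants, as in system identification [14].

The closest work on unknown noise is by Gassiat, Le Corff and Lehéricy [13]. They identify a multivariate signal when the noise splits into two independent blocks, with no tail condition on the noise. We need a tail condition, but no independence within the background.

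Several of our tools are classical. Zeros of characteristic functions are central to the arithmetic of probability laws [18], and Lane and Bates [17] used zero sheets for blind image deconvolution. Rubel, Squires and Taylor [20] proved that $f_1(z_1)+\dots+f_n(z_n)$ is irreducible when $n\ge3$ and the $f_i$ are nonconstant entire functions. This is the form of F when all pairs of pixels are partners, and their theorem suggested Proposition 3.1. Returning a list is standard in robust statistics [10]. Truncating a logarithm in a zero-free region is Barvinok's idea [5]. Our lower bounds use moment matching, as for finite mixtures [15], and filter stability in Hilbert's metric [2].

## 3 Analysis of the zeros

### 3.1 Zeros of a separated field

We use one geometric fact: *any two adjacent pixels of W have a common partner in W.* For j and $j+e_a$, take $j-Le_a$ if $j_a\ge L$, and $j+(L+1)e_a$ otherwise. In particular, the partner graph on W is connected.

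Write $Z(F)$ for the zero set of F. A zero is *regular* if all first partial derivatives of F are nonzero there.

**Proposition 3.1.** *Let $U\in\mathbb R^W$ be separated, with entire generating function F and $\mathbb EU_i^2>0$ for all i. Then:*

- ***Existence:*** *$Z(F)$ is nonempty, and the regular zeros are dense in it.*
- ***Rigidity:*** *Let G be entire, with $\partial_i\partial_jG=0$ whenever $i\sim j$. If G vanishes on a nonempty relatively open subset of $Z(F)$, then G is a constant multiple of F.*

*Proof.* By (2.2), $\partial_i\partial_jF=0$ for $i\sim j$, so $\partial_iF$ does not depend on $\theta_j$. On the plane of two partners, F has the form $f(\theta_i)+g(\theta_j)-1$, with f and g nonconstant and entire. Their images are open and dense, so F has a zero.

Let S be a connected smooth hypersurface that is relatively open in $Z(F)$. The union of such pieces is dense in $Z(F)$. Suppose that $\partial_iF$ vanishes on S, and let $j\sim i$. If the direction $\partial_j$ were transverse to S somewhere, then $\partial_iF$, being independent of $\theta_j$, would vanish on an open set. This contradicts $\partial_i^2F(0)>0$. Thus $\partial_j$ is everywhere tangent to S, and so $\partial_jF$ also vanishes on S. By connectivity of the partner graph, every coordinate direction is tangent to S, which is impossible. Therefore no $\partial_iF$ vanishes identically on S, and regular zeros are dense.

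For rigidity, take a small connected piece S of regular zeros on which G vanishes. The gradients of F and G are parallel on S. Hence the ratios $\lambda_i=\partial_iG/\partial_iF$ agree there with one function λ. The vector fields

$$X_{jk}=\frac{\partial_j}{\partial_jF}-\frac{\partial_k}{\partial_kF} \tag{3.1}$$

are tangent to S, and those with j, k adjacent span its tangent spaces. If i is a common partner of j and k, then $\lambda_i$ depends on neither $\theta_j$ nor $\theta_k$. Thus $X_{jk}\lambda=0$, and λ is constant.

Each $\partial_i(G-\lambda F)$ now vanishes on S. It is independent of a partner coordinate, and that direction is transverse to S, so it vanishes identically. Therefore $G-\lambda F$ is constant, and it is zero on S. □

Generating functions equal one at the origin. Two different separated laws of this kind therefore have no zero hypersurface in common.

### 3.2 Identifying the signals from the law of the data

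Let y be stationary. A *component* of y is the law of a nonzero stationary separated field u such that y has the law of $u+b$ for some b independent of u. Its *power* is $\mathbb Eu[0]^2$. The components are all the possible explanations of the data. When u consists of well-separated occurrences, its law specifies their shapes, frequencies and spacings.

**Theorem 3.2.** *There is an absolute constant A with the following property. If y is stationary and $y[0]$ has finite exponential moments of all orders, then y has at most*

$$2\log\mathbb E\exp\big(A|y[0]|/\sqrt p\,\big)$$

*components of power at least p. If $y[0]$ has level σ, this number is at most $2+2A^2\sigma^2/p$.*

*Proof.* Take J distinct components of power at least p, and a window on which their laws differ. Independent summands of y inherit its exponential moments. Thus the generating functions $F_1,\dots,F_J$ are entire, and each divides Φ in the ring of entire functions.

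By Proposition 3.1, the sets $Z(F_k)\cap Z(F_l)$, $k\ne l$, have codimension at least two. The quotient $\Phi/\prod_kF_k$ is holomorphic outside these sets. By Riemann's second extension theorem, it is entire.

Let j be a partner of the pixel 0, and let $\mathbf e_0,\mathbf e_j\in\mathbb C^W$ be the corresponding unit vectors. Put $f_k(z)=F_k(z\mathbf e_0)$. Separation and stationarity give $F_k(z\mathbf e_0+z\mathbf e_j)=2f_k(z)-1$. Hence $\prod_kf_k(2f_k-1)$ divides

$$\Psi(z)=\Phi(z\mathbf e_0)\,\Phi(z\mathbf e_0+z\mathbf e_j).$$

Schottky's theorem gives an absolute constant $C_0$ such that a holomorphic function on a disc that omits 0 and 1, and equals 2 at the center, is bounded by $C_0$ on the disc of half the radius. If $f_k(2f_k-1)$ has no zero in $|z|<r$, apply this to $2f_k$. Cauchy's estimate gives $p\le f_k''(0)\le4C_0/r^2$.

Thus Ψ has at least J zeros, counted with multiplicity, in $|z|<r:=3\sqrt{C_0/p}$. Since $\Psi(0)=1$, Jensen's formula and the Cauchy–Schwarz inequality yield

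$$J\le\log\max_{|z|=er}|\Psi(z)|\le2\log\mathbb E\,e^{2er|y[0]|}.\qquad\square$$

Under broad conditions the list has a single entry. A *linear field* is $h*\varepsilon$, with $h\in\ell^2(\mathbb Z^d)$ and ε i.i.d., centered, and having all exponential moments. Infinitely divisible fields include Gaussian fields and Poisson superpositions of objects with random shapes.

**Corollary 3.3.** *Let u be nonzero, stationary and separated. Let b be a finite sum of stationary fields, independent of each other and of u, each linear or infinitely divisible. Suppose that all these fields have finite exponential moments of all orders. Then the law of u is the only component of $u+b$.*

*Proof.* Fix a window, and let $\tilde F$ be the generating function of any component. It divides FΓ.

The generating function of an infinitely divisible field is a kth power of an entire function for every k, so it has no zeros. That of a linear field is a locally uniformly convergent product of terms $m(\ell(\theta))$, with ℓ linear and m the generating function of $\varepsilon[0]$. Its zero set is therefore a locally finite union of affine hyperplanes.

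Consequently, a small smooth connected piece of $Z(\tilde F)$ lies in $Z(F)$ or in a hyperplane. In the second case, rigidity applied to an affine G shows that $\tilde F$ is affine. This contradicts $\partial_0^2\tilde F(0)>0$. In the first case, rigidity gives $F=\tilde F$. The window was arbitrary. □

The competing explanations in Corollary 3.3 may use any background at all. We add three remarks on Theorem 3.2, with d = 1.

First, the order $\sigma^2/p$ is attained. Sum k independent separated fields of symmetric law, with distinct amplitudes of order $\sqrt p$, each occupying a constant fraction of the pixels. The sum has at least k components and level $O(\sqrt{kp})$.

Second, some spacing is essential. If the locations are Poisson, every independent thinning of u is a summand, so there is a continuum of explanations.

Third, L + 1 zeros cannot be reduced to L − 1 in this generality. Take k independent trains of one-pixel spikes, with random signs and distinct heights in [1/2, 1], each with spacing at least 4L and density of order 1/L. The sum of any two consists of clusters of length at most L, separated by at least L − 1 zeros. This gives $\binom k2$ explanations at level $O(\sqrt k)$.

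### 3.3 Estimating from the data in a general background

From now on, $W=\{0,\dots,2L\}^d$ and $n=|W|$. The constants c and C depend only on L, d and p, and may change from line to line.

We observe y on $\Omega+W$, where Ω is a cube of N positions. Let T be uniform on Ω, and put $U=u[T+W]$ and $B=b[T+W]$. We make three assumptions.

- **(A1)** The field u is separated, $|u|\le1$, and $\mathbb EU_i^2\ge p$ for every i.
- **(A2)** Each $B_i$ satisfies (2.3) for $0\le\lambda\le\lambda_0$, with a known $\sigma\ge2$. Here $\lambda_0$ is a sufficiently large constant.
- **(A3)** One of u and b is an arbitrary fixed array. The other is stationary, with $\tau:=1+\sum_t\alpha(t)^{1/2}<\infty$, where $\alpha(t)$ is the strong mixing coefficient between its restrictions to W and to $t+W$.

Thus the locations may be deterministic, as in [8], or else the background may be a fixed image. In both cases U and B are independent, so (2.4) holds. We estimate Φ by

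$$\hat\Phi(\theta)=\frac1N\sum_{t\in\Omega}\exp\Big(\sum_{i\in W}\theta_i\,y[t+i]\Big).$$

Let $D_r$ be the closed polydisc of radius r about the origin, and write $\|G\|_r=\sup_{D_r}|G|$. We measure errors by $\|G-F\|_1$. By Cauchy's estimate, an error δ in this norm gives each autocorrelation of order q within $q!\,\delta$.

Let $\mathcal P$ be the set of generating functions of separated vectors in $[-1,1]^W$ with $\mathbb EU_i^2\ge p$ for all i. Number the pixels of W from 1 to n. The next proposition is a stable form of rigidity.

**Proposition 3.4.** *There are constants $R\ge1$ and $\beta\in(0,1]$, and a finite cover of $\mathcal P$ by sets $\mathcal N$, each equipped with a closed ball $Q\subset\mathbb C^{n-1}$, with the following property. For every $F\in\mathcal N$ there is a holomorphic function $\varphi_F$ on the concentric ball 3Q whose graph lies in $Z(F)\cap D_R$. On this graph $|\partial_nF|\ge c$, and*

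$$\|G-F\|_1\le C\sup_{z\in Q}\big|G(z,\varphi_F(z))\big|^\beta\qquad\text{for all }G\in\mathcal P. \tag{3.2}$$

*Proof.* See Appendix B. □

The estimator has two stages. First, for a threshold ε, form

$$\mathcal C=\{G\in\mathcal P:\ |\hat\Phi|\le\varepsilon\text{ on }Z(G)\cap D_R\}.$$

Second, return a maximal subset of $\mathcal C$ whose members are at mutual distance at least δ.

**Theorem 3.5.** *Assume (A1)–(A3), and let $0<\delta\le1/2$. There is a threshold $\varepsilon=\delta^{\Theta(\sigma^2)}$ such that, if*

$$N\ge\tau\,\delta^{-C\sigma^2},$$

*then with probability at least $1-\delta$ the list has at most $C\sigma^2$ members, and one of them satisfies $\|G-F\|_1\le\delta$.*

*Proof.* See Appendix C. □

### 3.4 Estimating from the data in a zero-free background

Call the background *zero-free* if Γ has no zero in $D_{4R}$. By the argument in Corollary 3.3, this holds for every stationary infinitely divisible background satisfying (A2). An example is colored Gaussian noise plus centered Poisson clutter of bounded, unknown shapes. The clutter may be much stronger than the signals and may resemble them.

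**Theorem 3.6.** *Assume (A1)–(A3), let the background be zero-free, and let $0<\delta\le1/2$. There is an estimator $G\in\mathcal P$ that uses only the empirical autocorrelations within W of order at most $C\log(\sigma/\delta)$, with the following property. If*

$$N\ge\tau\,\sigma^{C\log(\sigma/\delta)},$$

*then $\|G-F\|_1\le\delta$ with probability at least $1-\delta$.*

*Proof.* See Appendix D. □

For K signals, both theorems supply the mixed autocorrelations that [8] passes to its least-squares stage. For one signal, the inversion formula of [8, Proposition 3.1] completes the recovery.

**Corollary 3.7.** *Let d = 1 and $u=x*s$, where $x\in[-1,1]^L$, $x[0]x[L-1]\ne0$, and the occurrences are separated by at least L + 1 zeros. Theorem 3.5 then yields a list containing an estimate of x with entrywise error at most $C\delta/|x[0]x[L-1]|$. Theorem 3.6 yields a single such estimate.*

*Proof.* The product $U_0U_{L-1}$ is nonzero exactly when an occurrence starts at T. Therefore

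$$x[k]=\frac{\mathbb E[U_0U_kU_{L-1}]}{\mathbb E[U_0U_{L-1}]}.$$

The probability ρ of a start satisfies $p\le\mathbb EU_{L-1}^2\le L(\rho+1/N)$, so $\rho\ge p/(2L)$. Replace both moments by the corresponding derivatives of G, and clip the ratio to $[-1,1]$. □

## 4 Lower bounds

Let d = 1. The lower bounds hold even when the signal is a rectangular pulse and only its amplitude is unknown.

Let $\xi[t]$ be i.i.d. bits with mean $1/(2L+1)$, and put

$$s[t]=\xi[t]\prod_{j=1}^{2L}(1-\xi[t-j]),\qquad v[t]=\sum_{j=0}^{L-1}s[t-j].$$

Then v consists of unit pulses of length L, separated by at least L + 1 zeros. Each $v[t]$ depends only on $\xi[t-r],\dots,\xi[t]$, where $r=3L$, and $\mu:=\mathbb Ev[0]\ge1/(3e)$.

Take independent copies $v_1,\dots,v_k$ of v and standard white Gaussian noise ε. For $a\in[0,1]^k$ with $a_1\ge1/2$, let $P_a$ be the law of

$$y=\sum_{i=1}^ka_i(v_i-\mu)+\sigma\varepsilon. \tag{4.1}$$

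The signal is $u=a_1v_1$, and the background is $b=y-u$.

The background is stationary, r-dependent and independent of u. By Hoeffding's lemma, $\mathbb Ee^{\lambda|b[0]|}\le2e^{(k+\sigma^2)\lambda^2/2}$, so it has level σ when $k\le\sigma^2$. For $p\le1/40$, a realization of u satisfies (A1) with probability $1-O(1/N)$. Conditionally on such a realization, (4.1) satisfies (A1)–(A3) with $\tau\le C$.

**Theorem 4.1.** *The following hold for sufficiently large σ, when N consecutive entries of y are observed.*

- ***General backgrounds:*** *Let $\delta\le\sigma^{-16}$ and $N\le\delta^{-c\sigma^2}$. For every procedure that returns at most $\delta^{-1/4}$ numbers, there is an instance of (4.1) with $k\le\sigma^2$ on which, with probability at least 1/2, none of them is within δ of $a_1$.*
- ***Zero-free backgrounds:*** *Let $N\le\sigma^{c\log\sigma}$. There are two instances of (4.1) with $k\le\sigma^2$, zero-free backgrounds, and amplitudes $a_1=1/2$ and $a_1=1$, whose observations are at total variation distance at most 1/4.*

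The first statement allows lists of length $\sigma^4$, much longer than those of Theorem 3.5. Both statements follow from one comparison.

**Proposition 4.2.** *There is $\kappa=\kappa(L)\in(0,1]$ such that the following holds for large σ and $k\le\kappa\sigma^2$. Suppose that all entries of $a,a'\in[0,1]^k$ lie within Δ of one number, and that $\sum_ia_i^j=\sum_i(a_i')^j$ for $1\le j\le q$. Then for every integer $h\ge1$, the laws of N consecutive entries satisfy*

$$\mathrm{TV}(P_a^N,P_{a'}^N)\le CN\left[\Big(\frac34\Big)^h+\Big(\frac{Ck^{3/2}h^{1/2}\Delta}{\sigma}\Big)^{q+1}\right]. \tag{4.2}$$

*Proof.* See Appendix E. □

*Proof of Theorem 4.1.* For the first statement, take $k=\lfloor\kappa\sigma^2\rfloor$ and

$$a_i(\vartheta)=\tfrac34+\sqrt\delta\,\cos\big(\vartheta+2\pi(i-1)/k\big).$$

The power sums of order less than k do not depend on ϑ. Apply (4.2) with $q=k-1$, $\Delta=\sqrt\delta$ and $h=\lceil k\log(1/\delta)\rceil$. The second base is at most $C\sigma^3\sqrt{\delta\log(1/\delta)}\le\delta^{1/4}$. For small c, all these laws are therefore within $CN\delta^{k/4}\le1/4$ of the law with $\vartheta=0$.

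The amplitude $a_1$ ranges over an interval of length $2\sqrt\delta$. The δ-neighborhood of any allowed list covers at most a fraction $\delta^{1/4}\le1/4$ of this interval. Averaged over a uniform $a_1$, the success probability is thus at most $1/4+1/4$.

For the second statement, fix an even integer $D\ge4nR$. For $\gamma\in\{1/2,1\}$, the number $X=\gamma Dq$ is an integer greater than q. Lagrange interpolation gives $f(X)=\sum_{j=0}^qw_jf(j)$ for every polynomial f of degree at most q, where

$$w_j=(-1)^{q-j}\binom Xj\binom{X-j-1}{q-j}.$$

These weights are integers, they sum to one, and $|w_j|\le4^{Dq}$.

Let $a_1=\gamma$. Let the remaining entries take the value $j/(Dq)$ with multiplicity $4^{Dq}-w_j$, for $0\le j\le q$. For either value of γ,

$$k=(q+1)4^{Dq},\qquad\sum_ia_i^m=4^{Dq}\sum_{j=0}^q\Big(\frac j{Dq}\Big)^m\quad(1\le m\le q).$$

For $i\ge2$ and $\theta\in D_{4R}$ we have $|a_i\sum_{t\in W}\theta_tv_i[t]|\le1$. The generating function of $a_iv_i$ thus has positive real part on $D_{4R}$, and both backgrounds are zero-free.

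Choose $q=\lfloor c'\log\sigma\rfloor$, with $c'$ small enough that $k\le\sigma^{1/4}$. Take $\Delta=1$ and $h=\lceil\log^2\sigma\rceil$. The second base in (4.2) is at most $\sigma^{-1/2}$, so the distance is at most $CN\sigma^{-c''\log\sigma}$. □

## 5 Open questions

The constants in Theorems 3.5 and 3.6 come from compactness, and the estimators search over $\mathcal P$. Their dependence on L, and the existence of efficient algorithms, remain open. We also do not know whether the $\sigma^{\Omega(\log\sigma)}$ bound persists for the smaller class of infinitely divisible backgrounds.

The question in [8] also mentions backgrounds that depend on the signals. One such effect is covered by Section 3.2. If one observes Poisson counts with nonnegative intensity $u+b$, their factorial generating function is Φ, so the identifiability results are unchanged. A background that is displaced by the occurrences is not covered.

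## 6 Connection with the cryo–EM problem

A micrograph corresponds to d = 2, with the projections of the molecule as the occurrences. Condition (2.2) concerns only their size and spacing. It allows any distribution of viewing directions, off-grid positions, conformational variability, and a point spread function of bounded support.

In this model, Corollary 3.3 says that a micrograph with colored Gaussian noise and Poisson-distributed contaminants, both unknown, determines the law of the clean micrograph at any SNR and without particle picking. For any independent light-tailed stationary background, Theorem 3.2 leaves O(1/SNR) possibilities. Recovering a three-dimensional structure from the law of its clean projections is a separate problem, which we do not address.

## References

[1] K. Abraham, A. Balanov, T. Bendory, and C. Esteve-Yagüe. Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment. *arXiv:2510.17775*, 2025.

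[2] R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.*, 33, 1997.

[3] A. Balanov, T. Bendory, and D. Edidin. Sample complexity of weak-signal latent-variable models. *arXiv:2610.24770*, 2026.

[4] A. Balanov, S. Kreymer, and T. Bendory. A note on the sample complexity of multi-target detection. *arXiv:2501.11980*, 2025.

[5] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[6] T. Bendory, N. Boumal, W. Leeb, E. Levin, and A. Singer. Multi-target detection with application to cryo-electron microscopy. *arXiv:1903.06022*, 2019.

[7] T. Bendory, N. Boumal, W. Leeb, E. Levin, and A. Singer. Toward single particle reconstruction without particle picking: breaking the detection limit. *arXiv:1810.00226*, 2018.

[8] T. Bendory, N. Boumal, W. Leeb, and A. Singer. Estimation below the detection limit. Manuscript, May 2018.

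[9] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85, 1957.

[10] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *STOC*, 2017.

[11] Yu. A. Davydov. Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.*, 13, 1968.

[12] R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.*, 15, 1970.

[13] É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *arXiv:2006.14226*, 2020.

[14] G. B. Giannakis and J. M. Mendel. Identification of nonminimum phase systems using higher order statistics. *IEEE Trans. Acoust. Speech Signal Process.*, 37, 1989.

[15] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 46, 2018.

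[16] T.-Y. Lan, T. Bendory, N. Boumal, and A. Singer. Multi-target detection with an arbitrary spacing distribution. *arXiv:1905.03176*, 2019.

[17] R. G. Lane and R. H. T. Bates. Automatic multidimensional deconvolution. *J. Opt. Soc. Amer. A*, 4, 1987.

[18] Yu. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors*. Amer. Math. Soc., 1977.

[19] A. Little, D. Sanz-Alonso, M. Sweeney, and R. Yang. Functional multi-target detection via bispectrum inversion. *arXiv:2605.31579*, 2026.

[20] L. A. Rubel, W. A. Squires, and B. A. Taylor. Irreducibility of certain entire functions with applications to harmonic analysis. *Ann. of Math.*, 108, 1978.

## A Estimating the generating function

We show that for $0<r\le\lambda_0/(8n)$,

$$\|\Phi\|_r,\ \|\Gamma\|_r\le e^{C(1+\sigma^2r^2)},\qquad\mathbb E\|\hat\Phi-\Phi\|_r^2\le\frac\tau N\,e^{C(1+\sigma^2r^2)}. \tag{A.1}$$

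For $\theta\in D_{2r}$, let $E_t=\exp(\sum_i\theta_iy[t+i])$. Hölder's inequality and (A2) give

$$\frac1N\sum_{t\in\Omega}\mathbb E|E_t|^4\le e^{8nr}\max_i\mathbb Ee^{8nr|B_i|}\le2e^{8nr+64n^2r^2\sigma^2}.$$

The same calculation bounds Φ and Γ.

Davydov's inequality [11] gives $|\mathrm{Cov}(E_t,E_{t'})|\le C\alpha(t-t')^{1/2}\|E_t\|_{L^4}\|E_{t'}\|_{L^4}$. Since $\mathbb E\hat\Phi=\Phi$, summation yields

$$\mathbb E|\hat\Phi(\theta)-\Phi(\theta)|^2\le\frac{C\tau}{N^2}\sum_t\|E_t\|_{L^4}^2\le\frac\tau N\,e^{C(1+\sigma^2r^2)}.$$

Finally, Cauchy's formula bounds $\|\hat\Phi-\Phi\|_r$ by $2^n$ times the mean of $|\hat\Phi-\Phi|$ on the torus of radius 2r. This proves (A.1).

## B Proof of Proposition 3.4

The laws defining $\mathcal P$ form a weakly compact set, so $\mathcal P$ is compact under locally uniform convergence. It suffices to construct $\mathcal N$ as a neighborhood of a given $F_0\in\mathcal P$.

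Let $a=(a',a_n)$ be a regular zero of $F_0$. Apply the implicit function theorem and Rouché's theorem in each coordinate. We obtain a small ball Q centered at $a'$, then a smaller ball V centered at a, and then a neighborhood $\mathcal N$ of $F_0$, such that every $F\in\mathcal N$ has the following properties.

1. Near a, the set $Z(F)$ is the graph of a holomorphic function $\varphi_F$ on 3Q. On this graph, $|\partial_iF|\ge c$ for all i.
2. For each j, every point of V can be moved to the graph over Q/2 by changing only its jth coordinate. Moreover, $(a',\varphi_F(a'))\in V$.

Fix $F\in\mathcal N$ and $G\in\mathcal P$, and let η be the supremum of $|G|$ on the graph over Q. All constants below are uniform in F and G.

Put $\lambda_i=\partial_iG/\partial_iF$ and recall the fields (3.1). On the graph, $\partial/\partial z_j=(\partial_jF)X_{jn}$ and $X_{jn}G=\lambda_j-\lambda_n$. Cauchy's estimate gives $\lambda_j-\lambda_n=O(\eta)$ over 3Q/4. A second application shows that the tangential derivatives of these differences are $O(\eta)$ over Q/2.

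If j and k are adjacent with common partner i, then $X_{jk}\lambda_i=0$. Hence

$$X_{jk}\lambda_n=X_{jk}(\lambda_n-\lambda_i)=O(\eta).$$

Each $X_{jn}$ is a sum of such fields. Thus, over Q/2, every $\lambda_i$ equals $\lambda+O(\eta)$, where the constant $\lambda=\lambda_n(a',\varphi_F(a'))$ satisfies $|\lambda|\le C$.

Let $H=G-\lambda F$. Then $\partial_iH=O(\eta)$ on the graph over Q/2. Since $\partial_iH$ is independent of a partner coordinate, property 2 extends this bound to V. Also $|H|\le\eta$ at $(a',\varphi_F(a'))$, so $H=O(\eta)$ on V.

The function H is uniformly bounded on every fixed ball. Hadamard's three-circles theorem, on complex lines through a, gives $\|H\|_1\le C\eta^\beta$. Since $H(0)=1-\lambda$, we also have $|1-\lambda|\le C\eta^\beta$, and (3.2) follows. □

## C Proof of Theorem 3.5

Put $R_1=5\sqrt n\,R$ and $\lambda_0=8nR_1$. We first bound the number of approximate factors of a function.

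**Lemma C.1.** *There is a constant $C_1$ such that the following holds for $\Lambda\ge1$ and $\delta\le1/2$. Let Ψ be entire, with $\Psi(0)=1$ and $\|\Psi\|_{R_1}\le e^\Lambda$. Let $F_1,\dots,F_J\in\mathcal P$ be at mutual distance at least δ, and suppose that $|\Psi|\le\varepsilon:=\delta^{C_1\Lambda}$ on each $Z(F_j)\cap D_R$. Then $J\le C\Lambda$.*

*Proof.* It suffices to bound the number of the $F_j$ in one set $\mathcal N$. Suppose that it contains $F_1,\dots,F_{2\ell}$, and write $\varphi_j=\varphi_{F_j}$.

We use a consequence of subharmonicity. If ψ is holomorphic and $|\psi|\le1$ on a Euclidean ball $\mathcal B$ centered at $z_0$, then for measurable $E\subset\mathcal B$,

$$\int_E\log\frac1{|\psi|}\le\mathrm{vol}(\mathcal B)\,\log\frac1{|\psi(z_0)|}. \tag{C.1}$$

The functions $\psi_{jk}=(\varphi_j-\varphi_k)/(2R)$, $j\ne k$, are bounded by one on 3Q. Since $|F_k(z,\varphi_j(z))|\le C|\psi_{jk}(z)|$, inequality (3.2) gives a point $z_0\in Q$ with $|\psi_{jk}(z_0)|\ge\delta^C$. The ball about $z_0$ with twice the radius of Q lies between Q and 3Q. By (C.1), the mean of $\log(1/|\psi_{jk}|)$ over Q is at most $C\log(1/\delta)$.

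Next apply (C.1) to $e^{-\Lambda}\Psi$ on the ball of radius $R_1$ about the origin. The mean of $\log(e^\Lambda/|\Psi|)$ over $Q\times\{|w|\le R\}$ is at most CΛ. Markov's inequality therefore provides a point $(z,w)$ in this set with

$$|\Psi(z,w)|\ge e^{-C_2\Lambda},\qquad\sum_{j\ne k}\log\frac1{|\psi_{jk}(z)|}\le C_3\ell^2\log\frac1\delta.$$

All summands are nonnegative. There is thus a set I of ℓ indices such that $\prod_{k\in I\setminus\{j\}}|\psi_{jk}(z)|\ge\delta^{C_3\ell}$ for every $j\in I$.

Put $g=\Psi(z,\cdot)$ and $w_j=\varphi_j(z)$, so that $|g(w_j)|\le\varepsilon$. Hermite's interpolation formula reads

$$g(w)=\sum_{j\in I}g(w_j)\prod_{k\in I\setminus\{j\}}\frac{w-w_k}{w_j-w_k}+\frac1{2\pi\mathrm i}\oint_{|\zeta|=5R}\frac{g(\zeta)}{\zeta-w}\prod_{k\in I}\frac{w-w_k}{\zeta-w_k}\,d\zeta.$$

Since $|w-w_k|\le2R$ and $|\zeta-w_k|\ge4R$, we obtain

$$e^{-C_2\Lambda}\le\ell\,\varepsilon\,\delta^{-C_3\ell}+\tfrac54e^\Lambda2^{-\ell}.$$

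For $\ell=\lceil C_4\Lambda\rceil$ with $C_4$ large, the second term is less than half the left side. For $C_1$ large, so is the first. Hence $\mathcal N$ contains fewer than $2\lceil C_4\Lambda\rceil$ of the $F_j$. □

By (A.1), we can choose $\Lambda=C\sigma^2$ with $\|\Phi\|_{R_1}+1\le e^\Lambda$. Let $\varepsilon=\delta^{C_1\Lambda}$. For the stated N,

$$\mathbb P\big(\|\hat\Phi-\Phi\|_{R_1}>\varepsilon\big)\le\frac{\tau e^{C\sigma^2}}{N\varepsilon^2}\le\delta.$$

Outside this event, $F\in\mathcal C$, because Φ vanishes on $Z(F)\cap D_R$. By maximality, a member of the list is within δ of F. Lemma C.1, with $\Psi=\hat\Phi$, bounds the length of the list. □

## D Proof of Theorem 3.6

On $D_{4R}$, the function $\log\Gamma$ is holomorphic, vanishes at the origin, and has real part at most $C\sigma^2$ by (A.1). The Borel–Carathéodory inequality, on lines through the origin, gives $\|\log\Gamma\|_{3R}\le C\sigma^2$. Hence $f=\partial_n\log\Gamma$ satisfies $\|f\|_{2R}\le C_5\sigma^2$.

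For parameters q and ε, call a pair $(G,g)$ *feasible* if:

- $G\in\mathcal P$, and g is holomorphic with $\|g\|_{2R}\le C_5\sigma^2$;
- the Taylor coefficients of $\partial_nG/G+g$ at the origin, up to degree q, are within ε of those of $\partial_n\hat\Phi/\hat\Phi$.

The estimator returns G from any feasible pair. It uses autocorrelations of order at most q + 1.

Suppose that $(F,f)$ and $(G,g)$ are both feasible, and put

$$H=G\,\partial_nF-F\,\partial_nG+FG(f-g)=FG\Big(\frac{\partial_nF}F+f-\frac{\partial_nG}G-g\Big).$$

The first expression gives $\|H\|_{2R}\le C\sigma^2$. The second shows that the coefficients of H up to degree q are $O(\varepsilon)$, since those of FG have absolute sum at most $e^{2n}$. Splitting the Taylor series at degree q gives

$$\|H\|_R\le C_6^q\,\varepsilon+C\sigma^22^{-q}.$$

Take $\varepsilon=(2C_6)^{-q}$. On the graph of $\varphi_F$ we have $H=G\,\partial_nF$ and $|\partial_nF|\ge c$. By (3.2), $\|G-F\|_1\le C(\sigma^22^{-q})^\beta$. This is at most δ for $q=\lceil C\log(\sigma/\delta)\rceil$.

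It remains to show that $(F,f)$ is feasible with high probability. By (A.1), $\|\Phi\|_{1/\sigma}\le C$. Schwarz's lemma then gives $\|\Phi-1\|_r\le1/4$ for $r=c/\sigma$.

Let $\eta=\|\hat\Phi-\Phi\|_r$. By (A.1), $\eta^2\le C\tau/(N\delta)$ with probability at least $1-\delta$. If $\eta\le1/4$, then $\|\log\hat\Phi-\log\Phi\|_r\le2\eta$. The coefficients of $\partial_n\hat\Phi/\hat\Phi$ and of $\partial_n\Phi/\Phi=\partial_nF/F+f$ up to degree q then differ by at most $(C\sigma)^{q+1}\eta$. It therefore suffices that

$$N\ge\frac{\tau\,(C\sigma)^{2q+2}}{\delta\,\varepsilon^2}.$$

Since $\sigma\ge2$, the right side is at most $\tau\sigma^{C\log(\sigma/\delta)}$. □

## E Proof of Proposition 4.2

We first compare the laws on a short window, and then show that short windows control the whole sequence.

**Short windows.** Write $a=a_0\mathbf 1+z$ with $|z_i|\le\Delta$. Let $p_\zeta$ be the density of m + 1 consecutive entries of (4.1) with amplitudes $a_0\mathbf 1+\zeta z$. It is a finite Gaussian mixture and extends to an entire function of ζ.

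A Gaussian density with covariance $\sigma^2I$ and complex mean ν has $L^1$ norm $\exp(|\mathrm{Im}\,\nu|^2/2\sigma^2)$. Put $\eta=\sqrt{m+1}\,k\Delta/\sigma$. Then $\|p_\zeta\|_{L^1}\le e^{1/2}$ for $|\zeta|=1/\eta$, so the coefficient of $\zeta^j$ has $L^1$ norm at most $e^{1/2}\eta^j$.

The $v_i$ are i.i.d., so this coefficient is a symmetric polynomial of degree j in z. By Newton's identities, it is the same for a and $a'$ when $j\le q$. Summing the remaining terms at $\zeta=1$ gives

$$\mathrm{TV}(P_a^{m+1},P_{a'}^{m+1})\le4(2\eta)^{q+1} \tag{E.1}$$

for $\eta\le1/2$. For $\eta>1/2$, the bound is trivial.

**One block.** Let the *state* at time t consist of the bits of all k streams at times in $(t-r,t]$. Across a block I of $\ell\ge4r$ consecutive times, the conditional law of the state given the observations is updated, up to normalization, by the positive matrix

$$K_I(\omega,\omega')=\mathbb E\big[e^{-H}\,\mathbf 1\{\text{final state}=\omega'\}\ \big|\ \text{initial state}=\omega\big].$$

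Here y is held fixed, and

$$H=\sum_{t\in I}\frac{(y[t]-S[t])^2}{2\sigma^2},\qquad S=\sum_ia_i(v_i-\mu),\qquad|S|\le k.$$

Call I *good* if $|y|\le2\kappa\sigma^2$ on I. We claim that for small κ and $\ell=C_7k$, with $C_7$ a large integer, every good block satisfies

$$\left|\log\frac{K_I(\omega,\omega')\,K_I(\tilde\omega,\omega'')}{K_I(\omega,\omega'')\,K_I(\tilde\omega,\omega')}\right|\le1\qquad\text{for all states}. \tag{E.2}$$

Fix the initial and final states. Let $\nu_{\omega,\omega'}$ be the law of the remaining bits in I, weighted by $e^{-H}$. Flipping one bit changes at most r + 1 values of S, each by at most one. On a good block, it therefore changes H by at most $3(r+1)\kappa$.

Now consider how the conditional log-odds of one bit change when another bit is flipped. The change is zero if their times differ by more than r. It is at most $6(r+1)\kappa$ if they belong to the same stream. For different streams it is at most $(r+1)/\sigma^2$, because only the cross term in $S^2$ contributes. The total influence on any bit is thus at most $C\kappa+Ck/\sigma^2$, which is at most 1/2 for small κ.

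We apply Dobrushin's coupling argument [12]. Couple the single-bit resampling chains of $\nu_{\omega,\omega'}$ and $\nu_{\tilde\omega,\omega'}$ optimally at each step, and take a stationary law of the coupled chain. The disagreement probability of each bit is then at most half the largest disagreement probability within r time steps of it. At distance t from the start of I, it is therefore at most $2^{-\lfloor t/r\rfloor}$.

Suppose that $\omega''$ differs from $\omega'$ in one bit. The ratio $K_I(\omega,\omega'')/K_I(\omega,\omega')$ is the prior odds of the flip times the $\nu_{\omega,\omega'}$-expectation of $e^{-(H''-H)}$, where $H''$ is the value of H after the flip. The difference $H''-H$ is at most one in absolute value and depends only on the last 2r times of I. By the coupling, replacing ω with $\tilde\omega$ changes the logarithm of the ratio by at most $Ck2^{-\ell/r}$.

Any two final states differ in at most kr bits. The left side of (E.2) is therefore at most $Ck^22^{-\ell/r}\le1$, as claimed.

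**Forgetting the past.** We use Birkhoff's theorem [9]. Positive matrices do not expand Hilbert's projective metric. A matrix satisfying (E.2) has image of diameter at most one and contracts the metric by a factor at most $\tanh(1/4)<1/2$.

Let $m=h\ell$, and suppose that g of the h blocks preceding time t are good. The conditional law of $y[t]$ given the whole past, and its conditional law given the last m entries, then differ by at most $C2^{-g}$ in total variation. This is a deterministic statement about the observed values, and it holds for both a and $a'$.

Under $P_a$, a block is good whenever $|\varepsilon[t]|\le\kappa\sigma$ throughout it. These events are independent across blocks. Each has probability at least $1-2\ell e^{-\kappa^2\sigma^2/2}$, which is at least 1/2 for large σ. Hence $\mathbb E_a2^{-g}\le(3/4)^h$.

**The whole sequence.** Sequential coupling gives

$$\mathrm{TV}(P_a^N,P_{a'}^N)\le\sum_{t=1}^N\mathbb E_a\,\mathrm{TV}\big(P_a(y[t]\in\cdot\mid\text{past}),\ P_{a'}(y[t]\in\cdot\mid\text{past})\big).$$

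In each term, truncating the past to its last m entries costs at most $C(3/4)^h$. The truncated term is at most $2\,\mathrm{TV}(P_a^{m+1},P_{a'}^{m+1})$. Since $m=C_7kh$, inequality (E.1) gives (4.2). □
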